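\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\hn}[1]{\Vert #1\Vert_{\cH}}
\newcommand{\hip}[2]{\langle #1,#2\rangle_{\cH}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{Hard-margin support vector regression adapts to\\ local smoothness under bounded noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the function of least kernel norm that agrees with $N$ samples in $\R^m$ up to a known noise bound. This support vector regression model has no regularization weight, and we ask how much of the noise it removes. For every Mat\'ern kernel, of Sobolev order $\tau$, we prove a deterministic local error bound that holds at all length scales at once. Suppose that the noise comes within $t$ of each of its limits with probability of order $t^a$. The error at an interior point where the ground-truth has smoothness $\beta\le2\tau$ is then of order $N^{-\beta/(a\beta+m)}$, \emph{with no logarithmic factor}, although the model knows neither $\beta$ nor $a$. For $a<2$ this rate is minimax optimal and polynomially faster than that of kernel ridge regression. It also holds, in probability, for H\"older functions outside the reproducing kernel Hilbert space. Finally, we bound the mean absolute error for arbitrary kernels under uniform noise.
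\end{abstract}

\section{Introduction}

Kernel models used in robust control must come with guarantees that hold for every admissible noise realization. \citet{msj} derived such guarantees when the noise is bounded and the ground-truth lies in a known ball of a reproducing kernel Hilbert space (RKHS). They treated kernel ridge regression (KRR) and a hard-margin support vector regression (SVR) whose margin is the noise bound itself. The tightest envelope compatible with these hypotheses was later found by \citet{smjj}, and extended to more general noise sets by \citet{lahr}. These works describe what the data certify, which may be much less than what a given model achieves.

In comparing their two models, \citet{msj} observed that the SVR needs no regularization weight and yet filtered the noise best in their experiment. This is surprising. A smoother normally needs a bandwidth matched to the noise law and to the regularity of the ground-truth, and the right bandwidth changes from point to point. The SVR is given none of this information. How well does it filter noise?

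Several results suggest what to expect. When the noise has enough mass near its limits, averaging is not optimal. In finite dimensions, estimates that are consistent with uniformly perturbed measurements have errors of order $1/N$ \citep{pw}. For H\"older functions with a known exponent $\beta\le1$, Lipschitz interpolation attains the uniform rate $(\log N/N)^{\beta/(a\beta+m)}$, where $a$ measures that mass \citep{hrc}. Unknown smoothness, however, usually has a price. Pointwise risks must lose a logarithmic factor under Gaussian noise \citep{lepski,bl}, and also under one-sided noise, for which \citet{jmr} built an optimal bandwidth selector in one dimension. Closest in form to the SVR is the estimator of \citet{glm}, which minimizes a Sobolev norm subject to constraints on local averages of the residuals. In one dimension it attains the Gaussian $L^q$ rates, up to logarithms, over a range of smoothness classes.

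\textbf{Contributions:} We show that, for noise with $a<2$, the SVR is rate-optimal at each interior point without any tuning. Our main tool is a deterministic inequality for Mat\'ern kernels of any order in any dimension (Theorem~\ref{thm:det}). Its bandwidth is a free parameter of the analysis and does not enter the algorithm. Under random noise it gives the minimax error simultaneously for a whole interval of smoothness exponents, for all $a<2$, and at every exponential confidence level (Theorem~\ref{thm:rand} and Proposition~\ref{prop:lower}). In particular, the logarithmic price of adaptation disappears. The rate extends, in probability, to ground-truths outside the RKHS (Theorem~\ref{thm:rough}), and it stops improving at twice the order of the kernel (Proposition~\ref{prop:sat}). A separate volume argument covers all kernels under uniform noise (Theorem~\ref{thm:gen}). We know of no earlier adaptivity result for this model.

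\textbf{Notation:} $Q(z,h)=z+(-h,h)^m$ is an open cube. $H^\sigma$ is the Sobolev space on $\R^m$ with squared norm $\int(1+|\xi|^2)^\sigma|\hat v|^2d\xi$, the $L^2$ pairing is $(\cdot,\cdot)$, and $\Delta$ is the Laplacian. $C^\beta$ is the H\"older space on $\R^m$; for integer $\beta$, the derivatives of order $\beta-1$ are Lipschitz. Positive constants $c,C$ may change from line to line. They never depend on $N$, on the bandwidth $h$ or on the confidence parameter $\theta$.

\section{Problem setting}

Let $\mathcal X\subset\R^m$ be compact, and let $k$ be a continuous, strictly positive-definite kernel with RKHS $\cH$. We observe $y_n=f(x_n)+\delta_n$ at sites $x_1,\dots,x_N\in\mathcal X$, whose kernel matrix is $K$.

\begin{assumption}\label{as:noise}
The sites are distinct, and $|\delta_n|\le\bar\delta$ for all $n$, where $\bar\delta>0$ is known.
\end{assumption}

\begin{assumption}\label{as:rkhs}
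The ground-truth satisfies $f\in\cH$ and $\hn f\le\Gamma$.
\end{assumption}

The first assumption is always in force. The second is invoked where needed, and $\Gamma$ is used only in the analysis. The SVR model is
\begin{equation}\label{eq:svr}
s^\star=\argmin_{s\in\cH}\big\{\hn s^2:\ |s(x_n)-y_n|\le\bar\delta,\ n=1,\dots,N\big\}.
\end{equation}
It has the form $s^\star=\sum_n\alpha_nk(x_n,\cdot)$, where $d=K\alpha$ minimizes $d^\top K^{-1}d$ over a box. The gradient of this objective is $2\alpha$. A feasible expansion is therefore optimal if and only if
\begin{equation}\label{eq:kkt}
y_n=s^\star(x_n)+\bar\delta\operatorname{sign}\alpha_n\quad\text{whenever }\alpha_n\ne0.
\end{equation}

\subsection{Mat\'ern kernels and local norms}

Unless stated otherwise, $k$ is the Mat\'ern kernel of real order $\tau>m/2$, and $\nu=\tau-m/2$. Its amplitude does not affect \eqref{eq:svr}, and its lengthscale can be removed by rescaling the inputs. We may thus take $\cH=H^\tau$ and $\hip vw=(Lv,w)$ with $L=(1-\Delta)^\tau$ \citep[Ch.~10]{wendland}. A member of the RKHS on $\mathcal X$ is identified with any of its extensions in $H^\tau$.

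\begin{definition}
The local norm of $v\in\cH$ on a cube $Q$ is
\[
[v]_Q=\sup\{\hip v\phi:\ \phi\in C_c^\infty(Q),\ \hn\phi\le1\}.
\]
\end{definition}

This seminorm is at most $\hn v$, and it vanishes if $v$ is a kernel expansion with no centers in $Q$. By mollification, $|\hip v\phi|\le[v]_Q\hn\phi$ for every $\phi\in\cH$ with compact support in $Q$.

To localize, fix $\chi\in C_c^\infty(Q(0,1))$ with $0\le\chi\le1$ whose translates $\chi_i=\chi(\cdot-i)$, $i\in\mathbb Z^m$, satisfy $\sum_i\chi_i^2=1$. Note that $\chi(0)=1$. Put $\psi_i=(1+|i|)^{-m-2\tau}$. These weights are summable, and
\begin{equation}\label{eq:psi}
\sum_i\psi_i\psi_{i-j}\le C_\psi\psi_j,\qquad\sum_{1+|i|\ge R}\psi_i\le CR^{-2\tau}\quad(R>0).
\end{equation}
The first inequality holds because one of $|i|$ and $|i-j|$ is at least $|j|/2$. The next lemma collects Fourier estimates of a standard kind.

\begin{lemma}\label{lem:tools}
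Let $0<h\le1$, $A=(h^2-\Delta)^\tau$, $v\in\cH$, $x\in\R^m$ and $i\in\mathbb Z^m$. With $C=C(m,\tau)$:
\begin{enumerate}
\item[(a)] If $v$ vanishes near $z$, then $|Av(z)|\le C\int|z-z'|^{-m-2\tau}|v(z')|\,dz'$.
\item[(b)] $\Vert A(\chi_iv)-\chi_iAv\Vert_{H^{-\tau}}\le C\sum_j\psi_{i-j}\Vert\chi_jv\Vert_{H^{\tau-1/2}}$.
\item[(c)] $h^\nu[v]_{Q(x,h)}\le Ch^{2\tau}\Vert Lv\Vert_{L^\infty(Q(x,h))}$.
\item[(d)] $h^\nu[v]_{Q(x+hi,h)}\le C\sum_j\psi_{i-j}\Vert\chi_j\,v(x+h\,\cdot)\Vert_{H^\tau}$.
\end{enumerate}
Moreover, if $f\in C^\beta$ has compact support and $0<\beta<2\tau$, there is $f_h\in\cH$ such that, for all $x$,
\begin{equation}\label{eq:smooth}
\Vert(f-f_h)(x+h\,\cdot)\Vert_{C^\beta}\le Ch^\beta,\qquad\Vert Lf_h\Vert_{L^\infty}+\hn{f_h}\le Ch^{\beta-2\tau}.
\end{equation}
Here $C$ also depends on $\beta$ and on bounds for $\Vert f\Vert_{C^\beta}$ and for the support of $f$.
\end{lemma}
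\begin{proof}
See Appendix~\ref{app:tools}.
\end{proof}

\section{Analyzing the model}

\subsection{The deterministic case}

Since the constraints in \eqref{eq:svr} act on each site separately, the model can be moved towards the ground-truth locally without losing feasibility. This test-function argument is borrowed from the theory of obstacle problems \citep{ks}.

\begin{lemma}\label{lem:vi}
Let Assumption~\ref{as:rkhs} hold, and let $\varphi\in C_c^\infty(\R^m)$ take values in $[0,1]$. Then
\begin{equation}\label{eq:vi}
\hip{s^\star-f}{\varphi(s^\star-f)}\le-\hip f{\varphi(s^\star-f)}.
\end{equation}
For any kernel, \eqref{eq:vi} also holds with $\varphi\equiv1$. Hence $\hn{s^\star-f/2}\le\hn f/2$ and $\hn{s^\star-f}\le\hn f$.
\end{lemma}
\begin{proof}
For $0\le\epsilon\le1$, the function $s^\star-\epsilon\varphi(s^\star-f)$ lies in $\cH$. At each site its value is between those of $s^\star$ and $f$, so it is feasible. Differentiating its squared norm at $\epsilon=0$ gives $\hip{s^\star}{\varphi(s^\star-f)}\le0$, which is \eqref{eq:vi}. For $\varphi\equiv1$, complete the square and use the triangle inequality.
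\end{proof}

A sample is informative when its noise is close to $\pm\bar\delta$. Indeed, feasibility means
\begin{equation}\label{eq:pin}
\delta_n-\bar\delta\le s^\star(x_n)-f(x_n)\le\delta_n+\bar\delta.
\end{equation}

\begin{definition}
Given $M\in\mathbb N$, split a cube $Q$ into $M^m$ congruent subcubes. The slack $t(Q)$ is the least $t\ge0$ such that every subcube contains a site with $\delta_n\ge\bar\delta-t$ and a site with $\delta_n\le-\bar\delta+t$. If some subcube contains no site, $t(Q)=\infty$.
\end{definition}

\begin{theorem}\label{thm:det}
There are $M$ and $C$, depending only on $m$ and $\tau$, with the following property. Under Assumption~\ref{as:rkhs}, for every $x\in\R^m$ and every $h\in(0,1]$,
\begin{equation}\label{eq:det}
\sup_{Q(x,h)}|s^\star-f|\le C\sum_{i\in\mathbb Z^m}\psi_i\Big(h^\nu[f]_{Q_i}+\min\{t(Q_i),\hn f\}\Big),
\end{equation}
where $Q_i=Q(x+hi,h)$.
\end{theorem}

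\begin{proof}
Put $u=(s^\star-f)(x+h\,\cdot)$, $u_i=\chi_iu$ and $E_i=\Vert u_i\Vert_{H^\tau}$. The sequence $(E_i)$ is bounded because $u\in H^\tau$. With $A=(h^2-\Delta)^\tau$, a change of variables gives
\begin{equation}\label{eq:scale}
\big(A[v(x+h\,\cdot)],\,w(x+h\,\cdot)\big)=h^{2\nu}\hip vw .
\end{equation}

We first bound $E_i$ by weaker norms. Apply \eqref{eq:vi} with $\varphi=\chi_i^2((\cdot-x)/h)$, which has compact support in $Q_i$. By \eqref{eq:scale},
\[
(Au,\chi_i^2u)\le h^\nu[f]_{Q_i}\,\big(A(\chi_iu_i),\chi_iu_i\big)^{1/2}\le Ch^\nu[f]_{Q_i}E_i.
\]
We also have
\[
E_i^2\le C(Au_i,u_i)+C\Vert u_i\Vert_{L^2}^2,\qquad(Au_i,u_i)=(Au,\chi_i^2u)+\big(A(\chi_iu)-\chi_iAu,\,u_i\big).
\]
Using Lemma~\ref{lem:tools}(b) and $\tau>1/2$, and dividing by $E_i$, we obtain
\begin{equation}\label{eq:cacc}
E_i\le C_0h^\nu[f]_{Q_i}+C_0\sum_j\psi_{i-j}\Vert u_j\Vert_{H^{\tau-1/2}},\qquad C_0=C_0(m,\tau).
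\end{equation}

Next we use the data. Let $\gamma=\min\{\nu,1\}/2$. By Sobolev embedding, $|u_j(z)-u_j(z')|\le C|z-z'|^\gamma E_j$. Suppose that $t(Q_j)$ is finite. By \eqref{eq:pin} and $0\le\chi_j\le1$, every point of $Q(j,1)$ is within $2\sqrt m/M$ of a point where $u_j\le t(Q_j)$, and of a point where $u_j\ge-t(Q_j)$. Thus
\[
\Vert u_j\Vert_{L^\infty}\le t(Q_j)+CM^{-\gamma}E_j.
\]
In all cases, $\Vert u_j\Vert_{L^\infty}\le C\hn f$ by Lemma~\ref{lem:vi}. Write $T_j=\min\{t(Q_j),\hn f\}$. Interpolation between $L^2$ and $H^\tau$ gives, for every $\epsilon>0$,
\[
\Vert u_j\Vert_{H^{\tau-1/2}}\le\epsilon E_j+C_\epsilon\Vert u_j\Vert_{L^2}\le(\epsilon+C'_\epsilon M^{-\gamma})E_j+C'_\epsilon T_j.
\]

Take $\epsilon=1/(4C_0C_\psi)$, and then $M$ so large that $C'_\epsilon M^{-\gamma}\le\epsilon$. Insert the last bound in \eqref{eq:cacc}, multiply by $\psi_i$ and sum. By \eqref{eq:psi},
\[
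\sum_i\psi_iE_i\le\frac12\sum_i\psi_iE_i+C\sum_i\psi_i\big(h^\nu[f]_{Q_i}+T_i\big).
\]
The left side is finite, so the first term on the right can be absorbed. Finally, $u=\sum_i\chi_iu_i$ gives $\sup_{Q(0,1)}|u|\le C\sum_{|i|_\infty\le1}E_i\le C\sum_i\psi_iE_i$.
\end{proof}

The two terms of \eqref{eq:det} act as a bias and a noise level. They resemble the decomposition into a bias and blockwise noise extremes that \citet[Thm.~3.1]{jmr} proved for a one-dimensional local polynomial estimator of bandwidth $h$. Here, however, $s^\star$ does not depend on $h$. The bound may therefore be minimized over $h$ separately for each $x$, each ground-truth and each noise realization.

\subsection{Random noise analysis}

\begin{assumption}\label{as:rand}
The pairs $(x_n,\delta_n)$ are independent and identically distributed. The sites have a bounded density, which is bounded away from zero on a cube $U\subset\mathcal X$. For some $a,c_0>0$ and both signs,
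\[
\Prob(\pm\delta_n\ge\bar\delta-t\mid x_n)\ge c_0t^a,\qquad0\le t\le\bar\delta.
\]
\end{assumption}

Uniform and truncated Gaussian noise have $a=1$. The noise need not be centered or independent of the sites. Let $U'$ be the cube concentric with $U$ and of half its side. From now on, constants may depend on $m,\tau,\bar\delta,\Gamma$ and on the quantities in the hypotheses. We measure the regularity of $f$ on $U$ by
\[
\omega(h)=\sup\{h^\nu[f]_{Q(z,h)}:\ Q(z,h)\subset U\},\qquad0<h\le1,
\]
with $\sup\emptyset=0$. Familiar smoothness conditions control this modulus for every exponent in $[\nu,2\tau]$.

\begin{proposition}\label{prop:mod}
We have $\omega(h)=O(h^\beta)$ if $f\in\cH$ agrees, on a neighborhood of $\overline U$, with a function $g\in\cH$ satisfying one of the following:
\begin{enumerate}
\item[(i)] $g\in H^{\beta+m/2}$ and $\nu\le\beta\le2\tau-m/2$;
\item[(ii)] $g\in C^\beta$ has compact support and $\tau<\beta<2\tau$;
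\item[(iii)] $Lg$ is bounded on $U$ and $\beta=2\tau$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:tools}.
\end{proof}

\begin{theorem}\label{thm:rand}
Let Assumptions~\ref{as:rkhs} and \ref{as:rand} hold, and let $x\in U'$, $0<h\le1$ and $\theta\ge1$. With probability at least $1-e^{-\theta}$,
\begin{equation}\label{eq:oracle}
\sup_{Q(x,h)}|s^\star-f|\le C\bigg(\omega(h)+h^{2\tau}+\Big(\frac\theta{Nh^m}\Big)^{1/a}\bigg).
\end{equation}
In particular, suppose that $\omega(h)\le Bh^\beta$ for all $h$, where $\nu\le\beta\le2\tau$. Then, for all $\theta\ge1$ and $q\ge1$,
\begin{align}
\Prob\Big(|s^\star(x)-f(x)|>C(\theta/N)^{\beta/(a\beta+m)}\Big)&\le e^{-\theta},\label{eq:tail}\\
\big(\E|s^\star(x)-f(x)|^q\big)^{1/q}&\le C_qN^{-\beta/(a\beta+m)}.\label{eq:mom}
\end{align}
\end{theorem}

\begin{proof}
Let $I=\{i:Q_i\subset U\}$. Every other index satisfies $1+|i|\ge c/h$. By \eqref{eq:psi}, those indices contribute at most $C\Gamma h^{2\tau}$ to \eqref{eq:det}. The local norms with $i\in I$ contribute at most $C\omega(h)$.

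For $i\in I$, a union bound over the subcubes and the two signs gives
\begin{equation}\label{eq:slack}
\Prob\big(t(Q_i)>t\big)\le2M^m\exp(-cNh^mt^a),\qquad0\le t\le\bar\delta.
\end{equation}
After decreasing $c$, the same bound holds for $\min\{t(Q_i),\Gamma\}$ and all $t\ge0$. Let $\Psi=\sum_j\psi_j$, and apply it with $cNh^mt^a=\theta+\log(2M^m\Psi/\psi_i)$. The failure probabilities sum to at most $e^{-\theta}$. Since $\sum_i\psi_i|\log\psi_i|^{1/a}<\infty$, outside these events we have
\begin{equation}\label{eq:slacksum}
\sum_{i\in I}\psi_i\min\{t(Q_i),\Gamma\}\le C\Big(\frac\theta{Nh^m}\Big)^{1/a}.
\end{equation}
This proves \eqref{eq:oracle}. For $\theta\le N$, the choice $h=(\theta/N)^{1/(a\beta+m)}$ gives \eqref{eq:tail}. For $\theta>N$, \eqref{eq:tail} follows from $|s^\star-f|\le C\Gamma$. Integrating the tail gives \eqref{eq:mom}.
\end{proof}

The exponent depends only on the behavior of $f$ near the query point, since $U$ may be any small fixed cube around it. Taking $\theta=2\log N$ and covering $U'$ by $O(N)$ cubes also gives the uniform rate $(\log N/N)^{\beta/(a\beta+m)}$ on $U'$, with probability $1-O(1/N)$.

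\subsection{Ground-truths outside the RKHS}

If $f\notin\cH$, the hard constraints force a smooth model to follow a rough function, and one might expect it to overfit. The rate is in fact preserved, provided that the exponent $a$ is exact.

\begin{assumption}\label{as:upper}
For some $c_1$ and all $t>0$, $\Prob(|\delta_n|\ge\bar\delta-t\mid x_n)\le c_1t^a$.
\end{assumption}

\begin{theorem}\label{thm:rough}
Let Assumptions~\ref{as:rand} and \ref{as:upper} hold, and let $0<\beta<2\tau$ and $B,\eta>0$. There are $C$ and $N_0$ such that
\[
\Prob\Big(|s^\star(x)-f(x)|>CN^{-\beta/(a\beta+m)}\Big)\le\eta
\]
whenever $N\ge N_0$, $x\in U'$ and $\Vert f\Vert_{C^\beta}\le B$.
\end{theorem}

\begin{proof}
We build a feasible $v\in\cH$ close to $f$ and let it play the role of the ground-truth. Multiplying by a fixed cutoff equal to one on $\mathcal X$, we may assume that $f$ has compact support. Let $h=N^{-1/(a\beta+m)}$, take $f_h$ from \eqref{eq:smooth}, and let $b=Ch^\beta$ be the resulting bound on $\Vert f-f_h\Vert_{L^\infty}$.

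Call $n$ \emph{critical} if $|\delta_n|>\bar\delta-2b$. For such $n$, let $q_n$ be the minimum of $1$ and of the numbers $|x_n-x_{n'}|_\infty/(2h)$ over critical $n'\ne n$. Define
\[
w=\sum_{n\text{ critical}}(f-f_h)(x_n)\,\chi\Big(\frac{\cdot-x_n}{hq_n}\Big),\qquad v=f_h+w.
\]
The bumps have disjoint supports. Hence $v=f$ at the critical sites and $|v-f|\le2b$ everywhere, so $v$ is feasible at all sites. The slacks of the residuals $y_n-v(x_n)$ exceed those of the noise by at most $2b$.

For a set $V$, let $Z(V)$ be the sum of $q_n^{-\nu}$ over the critical sites in $V$. Since $\Vert\chi(\cdot/q)\Vert_{H^\tau}\le Cq^{-\nu}$ for $q\le1$,
\[
\Vert\chi_j\,w(x+h\,\cdot)\Vert_{H^\tau}\le CbZ_j,\qquad\hn w\le Cbh^{-\nu}Z(\mathcal X),
\]
where $Z_j=Z(Q(x+hj,2h))$. Apply Theorem~\ref{thm:det} to $v$, with $I$ as in the previous proof. Bound the local norms of $f_h$ and $w$ by Lemma~\ref{lem:tools}(c) and (d) respectively. The minima with $i\notin I$ contribute at most $Ch^{2\tau}\hn v$. As $2\tau-\nu=\nu+m$, we get
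\begin{equation}\label{eq:rough}
|s^\star(x)-f(x)|\le Ch^\beta\Big(1+\sum_j\psi_jZ_j+h^{\nu+m}Z(\mathcal X)\Big)+C\sum_{i\in I}\psi_it(Q_i).
\end{equation}

By Assumption~\ref{as:upper}, the expected number of critical sites in $V$ is at most $CNb^a|V|\le Ch^{-m}|V|$. Conditionally on the $n$th sample, the probability that $q_n<q$ is therefore at most $Cq^m$ for $q\le1$. Put $p=m/(\nu+m)$. Since $p\nu<m$, the conditional mean of $q_n^{-p\nu}$ is bounded. Since $p<1$, subadditivity of $z\mapsto z^p$ then gives $\E Z(V)^p\le Ch^{-m}|V|$. Finally, $p(m+2\tau)=2m$, so $\sum_j\psi_j^p<\infty$. Consequently,
\[
\E\Big(\sum_j\psi_jZ_j+h^{\nu+m}Z(\mathcal X)\Big)^p\le C\sum_j\psi_j^p+Ch^mh^{-m}\le C.
\]
By Markov's inequality, the first term of \eqref{eq:rough} is $O(h^\beta)$ with probability at least $1-\eta/3$.

Because $Nh^m$ is a positive power of $N$, \eqref{eq:slack} shows that $t(Q_i)\le\bar\delta$ for all $i\in I$ with probability tending to one. Inequality \eqref{eq:slacksum} does not involve $f$ and holds with $\bar\delta$ in place of $\Gamma$. Taking $\theta=\max\{1,\log(3/\eta)\}$, it bounds the last term of \eqref{eq:rough} by $O(h^\beta)$, which completes the proof.
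\end{proof}

\subsection{General kernels}

Localization is unavailable for analytic kernels such as the squared-exponential. Under uniform noise we can count support vectors instead. Let $k$ be arbitrary, and let the sites be drawn independently from an atomless law $\rho$. Denote by $S_N$ the number of non-zero weights of the model built from $N$ samples, and define
\[
R_N=\E\int\min\{|s^\star-f|,2\bar\delta\}\,d\rho,\qquad\bar P_j=\Big(\E\sqrt{\det K_j}\Big)^{1/j},
\]
where $K_j$ is the kernel matrix of $j$ independent sites. Note that $\sqrt{\det K_j}=\prod_{n\le j}P_{n-1}(x_n)$, where $P_{n-1}$ is the power function of the first $n-1$ sites. Thus $\bar P_j$ is a quantity from noise-free interpolation.

\begin{theorem}\label{thm:gen}
Let the $\delta_n$ be uniform on $[-\bar\delta,\bar\delta]$, independent of each other and of the sites. For every measurable $f$,
\begin{equation}\label{eq:loo}
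R_N=\frac{2\bar\delta\,\E S_{N+1}}{N+1}.
\end{equation}
Under Assumption~\ref{as:rkhs}, for every integer $j\ge1$,
\begin{equation}\label{eq:gen}
R_N\le\frac{2\bar\delta j}{N+1}+\frac{12\,\Gamma\bar P_j}{\sqrt j}.
\end{equation}
\end{theorem}

\begin{proof}
Consider $N+1$ samples. By \eqref{eq:kkt} and uniqueness of the weights, $\alpha_{N+1}\ne0$ exactly when the model $s$ built from the first $N$ samples violates the last constraint. Given those samples and $x_{N+1}$, this has probability $\min\{|s-f|(x_{N+1})/(2\bar\delta),1\}$. Exchangeability gives \eqref{eq:loo}.

For \eqref{eq:gen} we may assume $j\le N+1$. Condition on the sites, and suppose that $\alpha_1,\dots,\alpha_j$ are all non-zero. The values at $x_1,\dots,x_j$ of any function of norm at most $\Gamma/2$ lie in the ellipsoid $\{z:z^\top K_j^{-1}z\le\Gamma^2/4\}$. By Lemma~\ref{lem:vi} and \eqref{eq:kkt}, the vector $(y_1,\dots,y_j)$ then lies in one of $2^j$ translates of this ellipsoid, whose centers $(f(x_n)/2\pm\bar\delta)_{n\le j}$ do not depend on the noise. Each has volume $v_j(\Gamma/2)^j\sqrt{\det K_j}$, where $v_j\le(2\pi e/j)^{j/2}$ is the volume of the unit ball. The density of $(y_1,\dots,y_j)$ is at most $(2\bar\delta)^{-j}$. Summing over all sets of $j$ indices,
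\[
\E\binom{S_{N+1}}j\le\binom{N+1}jv_j\Big(\frac{\Gamma\bar P_j}{2\bar\delta}\Big)^j\le\bigg(\frac{e(N+1)}j\sqrt{\frac{2\pi e}j}\,\frac{\Gamma\bar P_j}{2\bar\delta}\bigg)^j.
\]
Every integer $S\ge0$ satisfies $S\le j+j\binom Sj^{1/j}$. Jensen's inequality, \eqref{eq:loo} and $e\sqrt{2\pi e}<12$ now give \eqref{eq:gen}.
\end{proof}

Identity \eqref{eq:loo} is an instance of the classical leave-one-out sampling lemma \citep{gw}; see \citet{cg} for much finer links between support vectors and violation probabilities. Uniform noise turns the violation probability into an estimation error, which the volume argument then bounds.

\section{Discussion}

\subsection{Comparing SVR with other estimators}

Call an estimator \emph{linear} if it is a combination of the $y_n$ whose coefficients do not depend on the labels. KRR and Gaussian process means are linear whenever their hyperparameters are chosen without looking at the labels. The following lower bounds use standard arguments \citep{tsybakov}.

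\begin{proposition}\label{prop:lower}
Let Assumption~\ref{as:rand} hold with $0<a<2$, the noise being independent of the sites with density proportional to $(\bar\delta^2-z^2)^{a-1}$ on $(-\bar\delta,\bar\delta)$. Let $\mathcal F$ be the class of ground-truths in \eqref{eq:tail} or in Theorem~\ref{thm:rough}, with $\Gamma,B>0$, and let $x\in U'$.
\begin{enumerate}
\item[(i)] For $2\le\theta\le N$, every estimator $\tilde f$ satisfies
\[
\sup_{f\in\mathcal F}\Prob\Big(|\tilde f(x)-f(x)|\ge c(\theta/N)^{\beta/(a\beta+m)}\Big)>e^{-\theta}.
\]
\item[(ii)] Every linear estimator satisfies $\sup_{f\in\mathcal F}(\E|\tilde f(x)-f(x)|^2)^{1/2}\ge cN^{-\beta/(2\beta+m)}$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\textit{Accuracy:} An estimator that is told $\beta$, $B$, $\Gamma$, $\theta$ and the noise law can improve \eqref{eq:tail} only by a constant factor. Linear estimators lose a power of $N$.

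\textit{The price of adaptation:} One model attains \eqref{eq:mom} for all $\beta\in[\nu,2\tau]$, which is impossible in the settings of \citet{lepski} and \citet{jmr}. There is no conflict, because their lower bounds use moments of a likelihood ratio between two ground-truths. When the noise is bounded on both sides, no non-trivial shift of its law is absolutely continuous with respect to the original.

\textit{New data:} The SVR bound of \citet{msj} contains the Lebesgue function, and it may grow when sites are added. The right side of \eqref{eq:det} never grows and does not depend on the separation of the sites. It does involve the unknown noise, so it is not a certificate computable from the data.

\subsection{The effects of the kernel order and of a loose noise bound}

As in noise-free interpolation \citep{schaback}, the model exploits smoothness up to twice the order of the kernel. It cannot go further.

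\begin{proposition}\label{prop:sat}
Let Assumptions~\ref{as:rkhs} to \ref{as:upper} hold, and let $Lf\in C_c^\infty(U')$ be non-zero, so that $f$ is infinitely differentiable. For all small $\epsilon>0$,
\[
\limsup_{N\to\infty}\Prob\Big(\sup_{U'}|s^\star-f|\le\epsilon N^{-2\tau/(2a\tau+m)}\Big)\le C\epsilon^a.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

A kernel that is too rough thus limits the rate, whereas by Theorem~\ref{thm:rough} a kernel that is too smooth does not affect the rate in probability.

The margin is the one input that must be accurate. If \eqref{eq:svr} is solved with $\bar\delta+\eta$ in place of $\bar\delta$, every slack increases by $\eta$, and the bounds of Theorems~\ref{thm:det} and \ref{thm:rand} acquire an additive term $C\eta$. This loss is unavoidable, since the model is then zero whenever $|f|\le\eta$.

\section{Examples}

Both examples use uniform noise, of variance $\sigma^2$, and uniformly distributed sites on a cube. As a benchmark, inequality \eqref{eq:lin} in Appendix~\ref{app:lower} shows that, given the sites, any linear estimator has mean squared error at least $f(x)^2/(1+N\Vert f\Vert_{L^\infty}^2/\sigma^2)$. Its error is a constant plus a sum of independent centered uniform variables, so its fourth moment is at most three times its squared second moment. By H\"older's inequality, its mean absolute error is at least $c|f(x)|N^{-1/2}$.

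\subsection{A finite Mat\'ern expansion}

Let $m=1$ and $\tau=2$, which is the Mat\'ern-$3/2$ kernel, and let $f$ be a finite kernel expansion. Away from its centers $\omega=0$, and \eqref{eq:mom} gives an error of order $N^{-4/5}$. Near a center $f$ is locally in $C^3$, and Proposition~\ref{prop:mod}(ii) gives $N^{-3/4}$. Both bounds hold at interior points for the solution of a single quadratic program.

\subsection{The squared-exponential kernel}

Let $k(x,x')=\exp(-|x-x'|^2/2\ell^2)$ and $f\in\cH$, as in the first experiment of \citet{msj}, and suppose that $|x|\le R$ on $\mathcal X$. Truncate the series of the factor $\exp(x^\top x'/\ell^2)$ after $n$ terms. This splits $k$ into a kernel of rank at most $n^m$ and a positive semi-definite remainder whose diagonal is at most $\epsilon_n=(R/\ell)^{2n}/n!$. For $j=2n^m$, the smallest $j/2$ eigenvalues of $K_j$ thus sum to at most $j\epsilon_n$, and the others to at most $j$. The arithmetic--geometric mean inequality gives $\bar P_j\le(4\epsilon_n)^{1/4}$, which is at most $1/N$ for $n=\lceil C\log N/\log\log N\rceil$. Since $|s^\star-f|\le\Gamma$, Theorem~\ref{thm:gen} yields
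\[
\E\int|s^\star-f|\,d\rho=O\bigg(\frac1N\Big(\frac{\log N}{\log\log N}\Big)^m\bigg).
\]
Up to logarithms, this is the square of the best rate available to KRR for any $f\ne0$ and any deterministic choice of its weight.

\section{Final remarks}

Given an accurate noise bound, the hard-margin SVR with a Mat\'ern kernel behaves as if its bandwidth had been chosen optimally at each interior point. For $a<2$ it attains the minimax rate up to smoothness $2\tau$, with no price for adaptation. We do not claim optimality for $a\ge2$, and our pointwise rates do not cover the boundary of the domain. Outside the RKHS we obtain rates in probability but not in expectation. Lastly, \citet{msj} asked which criterion should guide the choice of kernel under bounded noise. By \eqref{eq:loo}, $2\bar\delta S_N/N$ is an unbiased estimate of $R_{N-1}$ for every kernel and every ground-truth when the noise is uniform, which makes the number of support vectors a natural candidate.

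\appendix

\section{Proofs of Lemma~\ref{lem:tools} and Proposition~\ref{prop:mod}}\label{app:tools}

\textit{Part (a).} The symbol $\mu(\xi)=(h^2+|\xi|^2)^\tau$ satisfies $|\partial^\kappa\mu|\le C_\kappa(h+|\xi|)^{2\tau-|\kappa|}$. Split it smoothly into a piece on $|\xi|\le2h$ and pieces on the annuli $|\xi|\asymp2^lh$, $l\ge1$. Integrating by parts, the piece at scale $R=2^lh$, $l\ge0$, has a convolution kernel bounded by
\begin{equation}\label{eq:dyadic}
C_nR^{m+2\tau}(1+R|z|)^{-n}\qquad\text{for every }n.
\end{equation}
For $n>m+2\tau$ and $z\ne0$, these bounds sum to at most $C|z|^{-m-2\tau}$.

\textit{Part (b).} Write $v=v'+v''$ with $v'=\sum_{|j-i|_\infty\le2}\chi_j^2v$. By (a),
\begin{equation}\label{eq:far}
\sup_{Q(i,1)}|Av''|\le C\sum_j\psi_{i-j}\Vert\chi_jv\Vert_{L^2}.
\end{equation}
As $\chi_iv''=0$, this handles $v''$. The Fourier transform of $A(\chi_iv')-\chi_iAv'$ is a constant times
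\[
\int\hat\chi_i(\xi-\zeta)\big(\mu(\xi)-\mu(\zeta)\big)\widehat{v'}(\zeta)\,d\zeta.
\]
Let $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. Since $\tau>1/2$, we have $|\nabla\mu(\xi)|\le2\tau\langle\xi\rangle^{2\tau-1}$. The mean value theorem and $\langle\xi+\xi'\rangle\le\sqrt2\langle\xi\rangle\langle\xi'\rangle$ give
\[
|\mu(\xi)-\mu(\zeta)|\le C\langle\xi-\zeta\rangle^{2\tau}\langle\xi\rangle^{\tau-1/2}\langle\zeta\rangle^{\tau-1/2}.
\]
Because $|\hat\chi_i|=|\hat\chi|$ decays rapidly, Young's inequality bounds the $H^{1/2-\tau}$ norm of $A(\chi_iv')-\chi_iAv'$ by $C\Vert v'\Vert_{H^{\tau-1/2}}$. This proves (b).

\textit{Parts (c) and (d).} Let $\phi\in C_c^\infty(Q(z,h))$. Since $|\hat\phi|\le Ch^{m/2}\Vert\phi\Vert_{L^2}$, the frequencies $|\xi|\le c/h$ carry at most half of $\Vert\phi\Vert_{L^2}^2$. Hence $\Vert\phi\Vert_{L^2}\le Ch^\tau\hn\phi$ and, by interpolation,
\begin{equation}\label{eq:poinc}
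\Vert\phi\Vert_{H^\sigma}\le Ch^{\tau-\sigma}\hn\phi,\qquad0\le\sigma\le\tau.
\end{equation}
In particular $\Vert\phi\Vert_{L^1}\le Ch^{\tau+m/2}\hn\phi$, which gives (c). For (d), take $z=x+hi$. By \eqref{eq:scale} and \eqref{eq:poinc}, the function $\tilde\phi=\phi(x+h\,\cdot)$ satisfies $\Vert\tilde\phi\Vert_{H^\tau}\le Ch^\nu\hn\phi$. Split $\tilde v=v(x+h\,\cdot)$ as in (b). Cauchy--Schwarz for the near part and \eqref{eq:far} for the far part give
\[
h^{2\nu}|\hip v\phi|=|(A\tilde v,\tilde\phi)|\le C\Vert\tilde\phi\Vert_{H^\tau}\sum_j\psi_{i-j}\Vert\chi_j\tilde v\Vert_{H^\tau},
\]
which proves (d).

\textit{Estimates \eqref{eq:smooth}.} Define $\hat f_h(\xi)=\Phi(h\xi)\hat f(\xi)$, where $\Phi\in C_c^\infty$ is even and equals one near the origin. The associated convolution kernel has integral one and vanishing higher moments. Taylor's formula gives $\Vert\partial^\kappa(f-f_h)\Vert_{L^\infty}\le Ch^{\beta-|\kappa|}$ for $|\kappa|<\beta$. Together with $\Vert f_h\Vert_{C^\beta}\le C$, this is the first estimate.

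Integrating \eqref{eq:dyadic} with $h=1$ shows that $\Vert Lg\Vert_{L^\infty}\le CR^{2\tau}\Vert g\Vert_{L^\infty}$ if $R\ge1$ and $\hat g$ is supported in $|\xi|\le R$. Write $f_h=\sum_{0\le l<J}(f_{2^lh}-f_{2^{l+1}h})+f_{2^Jh}$ with $1\le2^Jh<2$. Then
\[
\Vert Lf_h\Vert_{L^\infty}\le C\sum_{l\ge0}(2^lh)^{\beta-2\tau}+C\le Ch^{\beta-2\tau}.
\]
Finally, $\hn{f_h}^2\le\Vert f_h\Vert_{L^1}\Vert Lf_h\Vert_{L^\infty}\le Ch^{\beta-2\tau}$, and $h^{\beta-2\tau}\ge1$.

\textit{Proposition~\ref{prop:mod}.} By (a), $L(f-g)$ is bounded on $U$, so by (c) the difference $f-g$ contributes $O(h^{2\tau})$ to $\omega$. It remains to treat $g$. In case (i), use $|\hip g\phi|\le\Vert g\Vert_{H^{\beta+m/2}}\Vert\phi\Vert_{H^{2\tau-\beta-m/2}}$ and \eqref{eq:poinc}. In case (ii), apply (c) to $g_h$ and (d) to $g-g_h$, using \eqref{eq:smooth} and the embedding $\Vert\chi_jw\Vert_{H^\tau}\le C\Vert w\Vert_{C^\beta}$, valid for $\beta>\tau$. Case (iii) is (c). \qed

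\section{Proofs of Propositions~\ref{prop:lower} and \ref{prop:sat}}\label{app:lower}

\textit{Proposition~\ref{prop:lower}.} For $0<r\le1$, let $g=\epsilon r^\beta\chi((\cdot-x)/r)$. By scaling,
\[
\Vert g\Vert_{C^\beta}\le C\epsilon,\qquad\hn g\le C\epsilon r^{\beta-\nu},\qquad\Vert Lg\Vert_{L^\infty}\le C\epsilon r^{\beta-2\tau}.
\]
If $\nu\le\beta\le2\tau$, the modulus of $g$ is at most $C\epsilon h^\beta$: use the second bound for $h\ge r$, and the third with Lemma~\ref{lem:tools}(c) for $h<r$. Thus $0$ and $g$ belong to $\mathcal F$ for small $\epsilon$.

The squared Hellinger distance between the noise law and its shift by $t$ is at most $C|t|^a$. Indeed, for small $t$, the points within $2|t|$ of $\pm\bar\delta$ have mass $O(|t|^a)$ under both laws. The other points contribute $O(t^2\int_{|t|}^\infty z^{a-3}dz)=O(|t|^a)$, since $a<2$. Take $r=(\theta/N)^{1/(a\beta+m)}$. The Hellinger affinity $\mathcal A$ between the laws of the data under $0$ and $g$ then satisfies
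\[
\mathcal A^2\ge(1-C\epsilon^a\theta/N)^{2N}\ge e^{-\theta/4}
\]
for small $\epsilon$. By Le Cam's inequality, the two error probabilities of any test sum to at least $\mathcal A^2/2$. Under one of the two ground-truths, therefore, $|\tilde f(x)-f(x)|\ge g(x)/2$ with probability at least $e^{-\theta/4}/4$. This exceeds $e^{-\theta}$ for $\theta\ge2$, proving (i).

For (ii), let $\tilde f(x)=w^\top y$, let $\sigma^2$ be the noise variance, and let $f_X$ be the vector of values of $f$ at the sites. By Cauchy--Schwarz, the mean squared error given the sites is
\begin{equation}\label{eq:lin}
(f(x)-w^\top f_X)^2+\sigma^2|w|^2\ge\frac{f(x)^2}{1+|f_X|^2/\sigma^2}.
\end{equation}
Take $f=g$ with $r=N^{-1/(2\beta+m)}$. Then $\E|f_X|^2\le C$, and Jensen's inequality gives (ii).

\textit{Proposition~\ref{prop:sat}.} Pick $x\in U'$ with $Lf(x)\ne0$. Let $r=N^{-1/(2a\tau+m)}$, $t=\epsilon r^{2\tau}$ and $\phi=\chi((\cdot-x)/r)$, with $N$ so large that $Q(x,r)\subset U'$. Outside an event of probability at most $CNr^mt^a=C\epsilon^a$, every site in $Q(x,r)$ has $|\delta_n|<\bar\delta-t$. Suppose in addition that $\sup_{U'}|s^\star-f|\le t$. No constraint in $Q(x,r)$ is then active, so \eqref{eq:kkt} gives $\hip{s^\star}\phi=\sum_n\alpha_n\phi(x_n)=0$.

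Lemma~\ref{lem:vi} gives $\hn{s^\star-f}^2\le|(Lf,s^\star-f)|\le Ct$, so $|s^\star-f|\le C\sqrt t$ on $\R^m$. Scaling and Lemma~\ref{lem:tools}(a) give $|L\phi(z)|\le Cr^m(r+|z-x|)^{-m-2\tau}$. Integrating separately over $U'$ and its complement, we find for large $N$ that
\[
cr^m\le|(Lf,\phi)|=|(s^\star-f,L\phi)|\le Ctr^{m-2\tau}+C\sqrt t\,r^m=C(\epsilon+\sqrt t)\,r^m.
\]
This is impossible for small $\epsilon$ and large $N$. \qed

\begin{thebibliography}{99}

\bibitem[Brown and Low(1996)]{bl}
L.~D. Brown and M.~G. Low. A constrained risk inequality with applications to nonparametric functional estimation. \emph{Annals of Statistics}, 24, 1996.

\bibitem[Campi and Garatti(2021)]{cg}
M.~C. Campi and S.~Garatti. A theory of the risk for optimization with relaxation and its application to support vector machines. \emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem[G\"artner and Welzl(2001)]{gw}
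B.~G\"artner and E.~Welzl. A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete and Computational Geometry}, 25, 2001.

\bibitem[Grasmair et~al.(2018)]{glm}
M.~Grasmair, H.~Li and A.~Munk. Variational multiscale nonparametric regression: smooth functions. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 54, 2018. arXiv:1512.01068.

\bibitem[Huang et~al.(2023)]{hrc}
J.~W. Huang, S.~Roberts and J.-P. Calliess. Lipschitz interpolation: non-parametric convergence under bounded stochastic noise. arXiv:2310.07039, 2023.

\bibitem[Jirak et~al.(2014)]{jmr}
M.~Jirak, A.~Meister and M.~Rei{\ss}. Adaptive function estimation in nonparametric regression with one-sided errors. \emph{Annals of Statistics}, 42:1970--2002, 2014.

\bibitem[Kinderlehrer and Stampacchia(1980)]{ks}
D.~Kinderlehrer and G.~Stampacchia. \emph{An Introduction to Variational Inequalities and Their Applications}. Academic Press, 1980.

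\bibitem[Lahr et~al.(2026)]{lahr}
A.~Lahr, A.~Scampicchio, J.~K\"ohler and M.~N. Zeilinger. Optimal uncertainty bounds for multivariate kernel regression under bounded noise: a Gaussian process-based dual function. arXiv:2603.16481, 2026.

\bibitem[Lepski(1990)]{lepski}
O.~V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and Its Applications}, 35, 1990.

\bibitem[Maddalena et~al.(2020)]{msj}
E.~T. Maddalena, P.~Scharnhorst and C.~N. Jones. Deterministic error bounds for kernel-based learning techniques under bounded noise. arXiv:2008.04005, 2020.

\bibitem[Powell and Whitehouse(2014)]{pw}
A.~M. Powell and J.~T. Whitehouse. Error bounds for consistent reconstruction: random polytopes and coverage processes. arXiv:1405.7094, 2014.

\bibitem[Schaback(1999)]{schaback}
R.~Schaback. Improved error bounds for scattered data interpolation by radial basis functions. \emph{Mathematics of Computation}, 68, 1999.

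\bibitem[Scharnhorst et~al.(2021)]{smjj}
P.~Scharnhorst, E.~T. Maddalena, Y.~Jiang and C.~N. Jones. Robust uncertainty bounds in reproducing kernel Hilbert spaces: a convex optimization approach. arXiv:2104.09582, 2021.

\bibitem[Tsybakov(2009)]{tsybakov}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Wendland(2004)]{wendland}
H.~Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2004.

\end{thebibliography}

\end{document}
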